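# SIGNGD with Error Feedback Meets Passivity: Sharp Step Sizes for One-Bit Distributed Learning

Claude

*Autonomous unpublished manuscript*

**Abstract:** Gradient descent with scaled-sign compression and error feedback (EF-SIGNGD) uploads one bit per coordinate. Existing analyses use only the contraction factor $1/d$ of the compressor, where $d$ is the dimension, and obtain linear convergence for step sizes of order $1/(Ld)$. We determine the true stability threshold of the unmodified algorithm. Let the objective be $L$-smooth and $\mu$-strongly convex, let the workers share a minimizer, and let $\Lambda\le L$ measure the dissimilarity of their gradients. The threshold is $\Theta(1/(L\sqrt d+\Lambda d))$, and accuracy $\epsilon$ is reached in $O((d+(L\sqrt d+\Lambda d)/\mu)\log(1/\epsilon))$ iterations. For similar workers, this improves the known bound by a factor of up to $\sqrt d$. The proof shows that the error buffer is passive at low frequencies, by an exact cancellation specific to the scaled sign. A periodic orbit and a divergent trajectory show that both terms of the threshold are necessary for convergence from every initial state.

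**Key words:** distributed learning; sign compression; error feedback; convergence analysis; lower bound

## 1 Introduction

When a model is trained on many machines, sending gradients can take longer than computing them. The usual formulation is

$$\min_{\omega\in\mathbb R^d}f(\omega),\qquad f(\omega):=\frac1M\sum_{m=1}^M f_m(\omega),\tag{1}$$

where worker $m$ holds $f_m$. In Gradient Descent (GD), a server collects all local gradients and sets

$$\omega^{k+1}=\omega^k-\gamma\nabla f(\omega^k).\tag{2}$$

If $f$ is $L$-smooth and $\mu$-strongly convex, the step size $\gamma=1/L$ gives accuracy $\epsilon$ in $O((L/\mu)\log(1/\epsilon))$ iterations.

Deng et al. [1] studied EF-SIGNGD, in which each upload is a sign vector together with one scalar, and the compression error is carried into the next iteration. Their aim was to save communication while keeping the convergence of GD, and in their experiments the method kept pace with GD at $\gamma=1/L$. The available worst-case guarantees of linear convergence require a step size $d$ times smaller. This paper determines how much of that gap is real.

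### 1.1 Related work

Two lines of work are relevant.

**Error feedback.** One-bit compression with error feedback is due to Seide et al. [2]. The scaled sign was analyzed in Ref. [3] and its blockwise form in Ref. [4]. General theory treats a compressor $\mathcal C$ through the inequality $\|\mathcal C(p)-p\|^2\le(1-\delta)\|p\|^2$ [5–8]. When the workers share a minimizer, it gives linear convergence for $\gamma=O(\delta/L)$, with at best $O((L/(\delta\mu))\log(1/\epsilon))$ iterations. The factor $1/\delta$ also appears for EF21 and its lazily aggregated variants [9–11]. The tight analyses in Refs. [12, 13] concern the whole class of contractive compressors, for which the step size remains of order $\delta/L$ even with one worker. For the scaled sign, $\delta=1/d$. A random rotation improves $\delta$ [14], and dimension-free buffer bounds have been obtained for a compressed-momentum scheme [15]. Both change the algorithm.

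**Feedback systems.** Our use of a low-pass filter follows the multiplier method of Zames and Falb [16], which Ref. [17] applied to optimization. Hamiltonian descent with general kinetic energies appears in Ref. [18], and for a sign-based optimizer in Ref. [19]. Periodic orbits were used to disprove convergence of the heavy-ball method in Refs. [17, 20]. We also use the error-corrected iterate of Refs. [3, 5]. Our three-worker example is patterned on the example in Ref. [8] for compression without error feedback.

### 1.2 Our contribution

(1) We prove that EF-SIGNGD converges with step size of order $1/(L\sqrt d+\Lambda d)$. Thus smoothness is charged a factor $\sqrt d$, and only the dissimilarity $\Lambda$ is charged the factor $d$. We assume neither bounded gradients nor dense residuals.

(2) We prove that both terms are necessary. Above a constant multiple of $1/(L\sqrt d)$, the method can cycle with identical workers and condition number at most 3. Above a constant multiple of $1/(\Lambda d)$, it can diverge on quadratics.

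(3) We deduce the optimal constant-step iteration complexity for ill-conditioned problems, up to absolute constants.

The cycle starts from a nonzero residual. For runs started from zero residuals, our lower bounds match the upper bound when $\Lambda\ge L/\sqrt d$.

**Table 1** Linear convergence of EF-SIGNGD with a shared minimizer and $\Lambda\le L$.

| Analysis | Step size | Iterations divided by $\log(1/\epsilon)$ |
|---|---|---|
| Contractive compressors [6–8] | $1/(Ld)$ | $dL/\mu$ |
| This paper | $1/(L\sqrt d+\Lambda d)$ | $d+(L\sqrt d+\Lambda d)/\mu$ |

**Notation:** $\|\cdot\|$ is the Euclidean norm, and $\operatorname{sign}(0)=1$, so each sign takes one bit. A bar denotes an average over workers. For a sequence, $[\![a]\!]:=(\sum_{k\ge0}\|a^k\|^2)^{1/2}$. The letters $C,C_0,C_1,C_2,d_0$ denote absolute constants, and $C$ may change between lines. We write

$$N(a):=\|a\|_1/\sqrt d,\qquad N_*(a):=\sqrt d\,\|a\|_\infty .$$

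Then $|\langle a,b\rangle|\le N(a)N_*(b)$ and $\|a\|/\sqrt d\le N(a)\le\|a\|$.

## 2 EF-SIGNGD with Large Step Sizes

### 2.1 Algorithm and residual structure

The scaled sign is $\mathcal C(p):=(\|p\|_1/d)\operatorname{sign}(p)$. EF-SIGNGD performs

$$p_m^k=e_m^k+\gamma\nabla f_m(\omega^k),\quad c_m^k=\mathcal C(p_m^k),\quad e_m^{k+1}=p_m^k-c_m^k,\quad \omega^{k+1}=\omega^k-\bar c^k.\tag{3}$$

Since $\mathcal C$ is positively homogeneous, this is Algorithm 1 of Ref. [1] after rescaling. The usual initialization is $e_m^0=0$. We allow arbitrary initial residuals.

The following picture is only motivation. The map $\mathcal C$ is a subgradient of $\|p\|_1^2/(2d)$, so large entries of the residual act as momentum with weak friction. If each entry of the message has magnitude $s$, one large coordinate dissipates about $s^2$ per step. The small coordinates oscillate, with total amplitude $s\sqrt d$. This perturbs the gradient step by up to $\gamma Ls\sqrt d$, which competes with friction once $\gamma L\sqrt d$ is of order one.

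Part (b) of the next lemma is the property that contractivity does not capture.

**Lemma 1** Let $c=\mathcal C(p)$ and $e=p-c$.

(a) $\|c\|=N_*(c)=N(p)$, $\langle c,p\rangle=\|c\|^2$, and $\|e\|^2=\|p\|^2-\|c\|^2$.

(b) There is a decomposition $e=a+o$ with $N(a)=N(e)/2\le\|c\|$ and $N_*(o)\le\|c\|$.

### 2.2 Convergence guarantee

All proofs are in the Appendix. Define

$$H(\omega):=\frac1M\sum_m\|\nabla f_m(\omega)-\nabla f(\omega)\|^2,\qquad V_k:=f(\omega^k)-f^*+\frac1{\gamma M}\sum_mN(e_m^k)^2 .$$

**Assumption 1 (smoothness)** Each $f_m$ is differentiable, $f$ is $L$-smooth, and $f^*:=\inf f$ is finite.

**Assumption 2 (dissimilarity)** For all $\omega$, $H(\omega)\le2\Lambda(f(\omega)-f^*)+\zeta^2$.

If every $f_m$ is convex and $L'$-smooth and they share a minimizer, Assumption 2 holds with $\zeta=0$ and $\Lambda\le L'$. Identical workers have $\Lambda=\zeta=0$. The case $M=1$ also describes a server that compresses the exact aggregate before broadcasting it, however the data are distributed.

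We first study one buffer with an arbitrary input. For $\alpha\in(0,1/2]$, a hat denotes the filter

$$\hat a^{k+1}=(1-\alpha)\hat a^k+\alpha a^k .$$

**Lemma 2 (low-frequency passivity)** There is an absolute constant $\tau\in(0,1/2]$ for which the following holds with $\alpha=\tau/\sqrt d$. Let $(g^k)$ have finitely many nonzero terms, let $e^0$ be arbitrary, and set

$$c^k=\mathcal C(e^k+g^k),\qquad e^{k+1}=e^k+g^k-c^k,\qquad\hat g^0=\hat c^0=0.$$

Write $S=[\![c]\!]$, $U=[\![\hat c]\!]$, $G=[\![g]\!]$, $E=[\![g-\hat g]\!]$ and $n=N(e^0)$. Then

$$U^2\le2\sum_k\langle g^k,\hat c^k\rangle+10(E^2+n^2),\tag{4}$$

$$S^2/d+G^2/\sqrt d\le C(U^2+E^2+n^2).\tag{5}$$

To apply the lemma, fix a horizon $K\ge1$. Give buffer $m$ the input $g_m^k=\gamma\nabla f_m(\omega^k)$ for $k<K$, and zero afterwards. With several workers, $S,U,G,E,n$ denote root mean squares over $m$. Put $\Xi^2:=\gamma^2\sum_{k<K}H(\omega^k)$.

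**Lemma 3 (energy bound)** Under Assumption 1, if $\gamma L\le\alpha/100$, then

$$S^2/d+G^2/\sqrt d\le C(\gamma V_0+\Xi^2).$$

**Theorem 1** Under Assumption 1, if $\gamma\le1/(C_0L\sqrt d)$, then for every $K$,

$$\sum_{k<K}\|\nabla f(\omega^k)\|^2\le C\sqrt d\,\Big(\frac{V_0}\gamma+\sum_{k<K}H(\omega^k)\Big).$$

In particular, with identical workers the gradients tend to zero at this step size, even for nonconvex $f$. For convex $f$, the larger step also improves the rate.

**Theorem 2** Suppose Assumptions 1 and 2 hold, $f$ is convex with minimizer $\omega^*$, and

$$0<\gamma\le\frac1{C_0(L\sqrt d+\Lambda d)}.\tag{6}$$

Then

$$\frac1K\sum_{k<K}V_k\le C\Big(\frac{\|\omega^0-\omega^*\|^2}{\gamma K}+\frac{dV_0}K+\gamma d\zeta^2\Big).\tag{7}$$

If also $f$ is $\mu$-strongly convex and $\zeta=0$, then

$$V_k\le R\,(1-1/R)^k\,V_0,\qquad R:=C\Big(d+\frac1{\gamma\mu}\Big).\tag{8}$$

In that case, some $k\le\lceil2R\rceil\lceil\log_2(1/\epsilon)\rceil$ satisfies $V_k\le\epsilon V_0$.

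**Remark 1** Formulas (7) and (8) hold in expectation for stochastic gradients, provided their average is conditionally unbiased and Assumption 2 holds in conditional expectation. For example, let each worker draw $b$ independent samples from a common pool of convex $L'$-smooth losses with a shared minimizer. Then $\Lambda=L'/b$ and $\zeta=0$, and the full gain is reached at $b\ge\sqrt d\,L'/L$.

**Remark 2** For blockwise compression [4], put $N(a)^2=\sum_B\|a_B\|_1^2/|B|$ and $N_*(a)^2=\sum_B|B|\,\|a_B\|_\infty^2$. Lemma 1 still holds. The proofs of Theorems 1 and 2 then apply with $d$ replaced by the largest block size.

## 3 Instability Beyond the Threshold

### 3.1 Cycles with identical workers

In the first construction, two coordinates travel around a closed path. The others oscillate with changing sign patterns, which keeps all iterates far apart. A perturbation with Hessian $O(1/\sqrt d)$ can then cancel the friction at every iterate.

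**Theorem 3** Let $d\ge d_0$ and $\gamma\ge C_1/(L\sqrt d)$. There is an $L$-smooth, strongly convex $f$ with condition number at most 3 such that EF-SIGNGD with $f_1=\dots=f_M=f$ has a periodic orbit that avoids the minimizer.

Identical workers satisfy the nonnegative inner product condition of Ref. [1, Assumption 3]. That condition therefore does not make the step size $1/L$ globally stable.

### 3.2 Divergence with dissimilar workers

**Theorem 4** Let $M$ be a multiple of 3, $0<\Lambda\le L$, and $C_1/(\Lambda d)\le\gamma\le2/L$. There are $L$-smooth, $(\Lambda/45)$-strongly convex quadratics $f_m$ that satisfy Assumption 2 with $\zeta=0$, and an initial point, for which EF-SIGNGD diverges exponentially from zero residuals.

## 4 Optimal Iteration Complexity

Consider all $\mu$-strongly convex problems that satisfy Assumptions 1 and 2 with $\zeta=0$. For a step size $\gamma$, take the worst case, over these problems and all initial states, of the first $k$ with $V_k\le\epsilon V_0$. Let $K^*(\epsilon)$ be the infimum of this quantity over $\gamma>0$.

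**Corollary 1** Let $d\ge d_0$, let $M$ be a multiple of 3, and suppose that $0\le\Lambda\le L$ and $L\sqrt d+\Lambda d\ge C_2\mu d$. For $\epsilon$ below an absolute constant,

$$K^*(\epsilon)=\Theta\Big(\frac{L\sqrt d+\Lambda d}{\mu}\log\frac1\epsilon\Big).$$

If $\Lambda\ge L/\sqrt d$, the same holds when the initial residuals are required to be zero.

Each upload costs $d+32$ bits, compared with $32d$ for GD. In high dimension, this constant saving does not offset the worst-case factor $\sqrt d$ in iterations. The parity with GD observed in Ref. [1] thus depends on the instance.

## 5 Conclusion

The global stability threshold of EF-SIGNGD is of order $1/(L\sqrt d+\Lambda d)$ for $\Lambda\le L$. An analysis through contractivity is sharp when $\Lambda$ is comparable to $L$, and loses a factor $\sqrt d$ in the step size when the workers are similar. We have not determined whether zero initial residuals permit larger steps when $\Lambda\ll L/\sqrt d$. We also do not claim that the additive $d$ in Formula (8) or the $\zeta^2$ term in Formula (7) is optimal.

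## Appendix

### Proof of Lemma 1

Part (a) follows by substitution. For (b), put $s=\|p\|_1/d$, so that $e_i=(|p_i|-s)\operatorname{sign}(p_i)$. Let $a$ agree with $e$ where $|p_i|>s$ and vanish elsewhere, and let $o=e-a$. The numbers $|p_i|-s$ sum to zero. Hence $\|a\|_1=\|o\|_1=\|e\|_1/2$. Also $\|a\|_1\le\|p\|_1$ and $\|o\|_\infty\le s$. ∎

### Proof of Lemma 2

Once the input has ended, $\|e^{k+1}\|^2\le(1-1/d)\|e^k\|^2$. All sequences below therefore decay geometrically, and summation by parts leaves no term at infinity. Sums are over $k\ge0$, and we omit the index $k$ when it is the same in all factors.

For any norm $\nu$, convexity gives $\nu(\hat a^{k+1})^2\le(1-\alpha)\nu(\hat a^k)^2+\alpha\nu(a^k)^2$. Summing,

$$\sum\nu(\hat a)^2\le\sum\nu(a)^2+\nu(\hat a^0)^2/\alpha.\tag{9}$$

Start the filter of $e$ at $\hat e^0=e^0$. Then

$$D^k:=\hat e^{k+1}-\hat e^k=\alpha(e^k-\hat e^k)=\hat g^k-\hat c^k,\tag{10}$$

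because the last two expressions vanish at $k=0$ and satisfy the same recursion. Define

$$\Gamma^2=\sum N(g)^2,\quad J^2=\sum N(e)^2,\quad\hat J^2=\sum N(\hat e)^2,\quad X=\alpha S,\quad Y=U+E+n.$$

Lemma 1 gives $N(e^k)\le\|c^k\|+N(g^k)$ and $N(e^{k+1})\le2\|c^k\|$. Together with (9),

$$J\le S+\Gamma,\qquad J\le2S+n,\qquad\max\{\alpha J,\alpha\hat J\}\le2(X+n).\tag{11}$$

*Step 1: preliminary bounds.* By (10),

$$g=(g-\hat g)+\hat c+D.\tag{12}$$

Thus $\Gamma\le E+U+\alpha(J+\hat J)\le4(X+Y)$. Summation by parts gives

$$[\![\hat g]\!]^2=\sum\langle\hat g,\hat c\rangle-\alpha\sum\langle g^k-\hat g^k,\hat e^{k+1}\rangle\le[\![\hat g]\!]\,U+2\sqrt d\,E(X+n).$$

It follows that $[\![\hat g]\!]^2\le U^2+4\sqrt d\,E(X+n)$, and so

$$G^2\le2E^2+2[\![\hat g]\!]^2\le10\sqrt d\,Y(X+Y).\tag{13}$$

Summing Lemma 1(a) over time yields

$$S^2=\|e^0\|^2+\sum\big(2\langle g,e\rangle+\|g\|^2\big).\tag{14}$$

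Insert (12) in the inner product. Since $e=\hat e+D/\alpha$,

$$2\langle D^k,e^k\rangle\le\|\hat e^{k+1}\|^2-\|\hat e^k\|^2+2\|D^k\|^2/\alpha .$$

The telescoping terms cancel $\|e^0\|^2$. Using $[\![D]\!]\le G+U$ and $[\![e]\!]\le\sqrt d\,J$, we obtain

$$S^2\le2\sqrt d\,YJ+G^2+2(G+U)^2/\alpha .$$

Multiply by $\alpha^2$ and apply (11) and (13):

$$X^2\le4\tau Y(X+Y)+5\alpha G^2+4\alpha U^2\le58\tau Y(X+Y).$$

For $\tau\le1/116$ this forces $X\le Y$. Consequently,

$$X\le11\sqrt\tau\,Y,\qquad\Gamma\le8Y,\qquad G^2\le20\sqrt d\,Y^2.\tag{15}$$

This gives (5) once $\tau$ is fixed.

*Step 2: the cancellation.* By (10),

$$\sum\langle\hat g,c\rangle=\sum\langle\hat c,c\rangle+\alpha\sum\langle e-\hat e,c\rangle.\tag{16}$$

Expanding $\|\hat c^{k+1}\|^2$ and summing gives

$$\sum\langle\hat c,c\rangle=\frac{(2-\alpha)U^2-\alpha S^2}{2(1-\alpha)}\ge U^2-\frac\alpha2S^2-X^2.\tag{17}$$

The loss $\alpha S^2/2$ is too large to absorb with (15). We show that the second sum in (16) recovers it.

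First, Lemma 1(a) gives $\sum\langle e,c\rangle\ge S^2-S\Gamma$. Next, write $e^k=a^k+o^k$ as in Lemma 1(b) for $k\ge1$. Set $a^0=\hat a^0=e^0$ and $o^0=\hat o^0=0$, so that $\hat e=\hat a+\hat o$. By Young's inequality, (9) and (11),

$$\sum\langle\hat a,c\rangle\le\frac{S^2}4+\sum N(\hat a)^2\le\frac{S^2}4+\frac{(S+\Gamma)^2}4+\frac{2n^2}\alpha .$$

Both $\sum N_*(o)^2$ and $\sum N_*(\hat o)^2$ are at most $S^2$. Substituting $c^k=g^k-(e^{k+1}-e^k)$ and summing by parts,

$$\sum\langle\hat o,c\rangle=\sum\langle\hat o,g\rangle+\alpha\sum\langle o^k-\hat o^k,e^{k+1}\rangle\le S\Gamma+2\alpha S(S+\Gamma).$$

These three estimates give

$$\alpha\sum\langle e-\hat e,c\rangle\ge\frac\alpha2S^2-2X^2-4X\Gamma-\alpha\Gamma^2-2n^2.$$

Add (17) and use (15). With a constant $C$ that does not depend on $\tau$,

$$\sum\langle\hat g,c\rangle\ge U^2-C\sqrt\tau\,(U^2+E^2+n^2)-2n^2.\tag{18}$$

*Step 3: moving the filter.* We have $c^k=\hat c^k+(\hat c^{k+1}-\hat c^k)/\alpha$. Summation by parts gives

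$$\sum\langle\hat g,c\rangle=\sum\langle\hat g,\hat c\rangle-\sum\langle g^k-\hat g^k,\hat c^{k+1}\rangle\le\sum\langle g,\hat c\rangle+2EU .$$

Fix $\tau\le1/116$ so that $C\sqrt\tau\le1/4$ in (18). Since $2EU\le U^2/4+4E^2$, Formula (4) follows. ∎

### Proof of Lemma 3 and Theorem 1

Let $F=\gamma(f-f^*)$, $\lambda=\gamma L$ and $\eta=\lambda/\alpha\le1/100$. The function $F$ is nonnegative and $\lambda$-smooth, so $\|\nabla F\|^2\le2\lambda F$. For $k\le K$, define

$$u^k=\frac1M\sum_m\hat c_m^k,\qquad y^k=\omega^k+u^k/\alpha .$$

Then $y^0=\omega^0$, $y^{k+1}=y^k-u^k$, and $\sum_{k\le K}\|u^k\|^2\le U^2$.

Let $b^k=\nabla F(y^k)$ for $k<K$, and $b^k=0$ afterwards. Since $\|\nabla F(\omega^k)-\nabla F(y^k)\|\le\eta\|u^k\|$,

$$\Big(\frac1M\sum_m[\![g_m-b]\!]^2\Big)^{1/2}\le\eta U+\Xi .\tag{19}$$

Smoothness along the sequence $y^k$, together with (19), gives

$$\frac1M\sum_{m,k}\langle g_m^k,\hat c_m^k\rangle\le F(y^0)-F(y^K)+\frac\lambda2U^2+(\eta U+\Xi)U.\tag{20}$$

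To bound $E$, put $\hat b^0=0$ and $h=b-\hat b$. Then $h^0=b^0$ and $h^{k+1}=(1-\alpha)h^k+b^{k+1}-b^k$. This recursion is driven by the differences $\nabla F(y^{k+1})-\nabla F(y^k)$ for $k<K$, each of norm at most $\lambda\|u^k\|$, and by two impulses, $\nabla F(y^0)$ and $-\nabla F(y^K)$. The kernel $(1-\alpha)^k$ has $\ell_1$-norm $1/\alpha$ and $\ell_2$-norm at most $1/\sqrt\alpha$. Hence

$$[\![h]\!]\le\eta U+\sqrt{2\eta F(y^0)}+\sqrt{2\eta F(y^K)} .$$

By linearity of the filter, (9) and (19), we have $E\le[\![h]\!]+2(\eta U+\Xi)$. Therefore

$$E^2\le36\eta^2U^2+16\Xi^2+8\eta\big(F(y^0)+F(y^K)\big).\tag{21}$$

Average (4) over the workers and insert (20) and (21). As $\lambda\le\eta\le1/100$,

$$0.9\,U^2+F(y^K)\le3F(y^0)+2\Xi U+160\Xi^2+10n^2 .$$

Recall that $F(y^0)+n^2=\gamma V_0$. Thus $U^2$ and $F(y^K)$ are at most $C(\gamma V_0+\Xi^2)$, and by (21) so is $E^2$. Formula (5) now proves Lemma 3.

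Theorem 1 follows because $\gamma^2\sum_{k<K}\|\nabla f(\omega^k)\|^2\le G^2$. ∎

### Proof of Theorem 2

Keep the preceding notation. Put $\xi_m^k=g_m^k-\nabla F(\omega^k)$ and $v^k=\omega^k-\bar e^k-\omega^*$. For $k<K$ we have $v^{k+1}=v^k-\bar g^k$. Convexity gives $\langle\nabla F(\omega^k),\omega^k-\omega^*\rangle\ge F(\omega^k)$. Therefore

$$\|v^{k+1}\|^2\le\|v^k\|^2-2F(\omega^k)-2\langle\bar\xi^k,v^k\rangle+\frac1M\sum_m\Big(2\langle g_m^k,e_m^k\rangle+\|g_m^k\|^2-2\langle\xi_m^k,e_m^k\rangle\Big).$$

Here $\bar\xi^k=0$. In the setting of Remark 1, the term containing $\bar\xi^k$ has mean zero, and the other estimates hold pathwise with $\Xi^2=\frac1M\sum_m\sum_{k<K}\|\xi_m^k\|^2$.

Sum over $k<K$, and use (14) and (11):

$$2\sum_{k<K}F(\omega^k)\le\|v^0\|^2+S^2+2\sqrt d\,\Xi\,(2S+n).$$

We also have $\frac1M\sum_{m,k}N(e_m^k)^2\le(2S+n)^2$ and $\|v^0\|^2\le2\|\omega^0-\omega^*\|^2+2dn^2$. Lemma 3 therefore yields

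$$\gamma\sum_{k<K}V_k\le C\big(\|\omega^0-\omega^*\|^2+d\gamma V_0+d\,\Xi^2\big).$$

By Assumption 2, $d\,\Xi^2\le2\gamma^2\Lambda d\sum_{k<K}V_k+Kd\gamma^2\zeta^2$. For large $C_0$, condition (6) lets us absorb the first term on the left. This proves (7).

Now let $f$ be strongly convex and $\zeta=0$. Then $\|\omega^k-\omega^*\|^2\le2V_k/\mu$. Formula (7) holds from every initial state, so we may apply it at time $k$ and let $K\to\infty$:

$$W_k:=\sum_{j\ge k}V_j\le RV_k .$$

Hence $W_{k+1}\le(1-1/R)W_k$, which proves (8). The same bound shows that one of the $\lceil2R\rceil$ values starting with $V_k$ is at most $V_k/2$. Repeating this proves the last claim. ∎

### Proof of Theorem 3

We first construct a periodic trajectory and then a function that generates it. Fix a smooth function $\chi$ that equals 1 near zero and vanishes on $[1,\infty)$. For $\|\xi\|\le2$, the function

$$B_\xi(x)=\chi(10\|x\|/\sqrt d)\,\langle\xi,x\rangle$$

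has gradient $\xi$ at zero. Its Hessian has norm at most $C_\chi/\sqrt d$, where $C_\chi$ is absolute.

Let $\theta\in(0,0.9)$ solve $\theta\tan\theta=1$. For large $d$, choose an even integer $T$ such that

$$\lambda:=\frac{\theta^2d}{T^2+\theta^2d}\in\Big[\frac{2C_\chi}{\sqrt d},\frac{4C_\chi}{\sqrt d}\Big].$$

Then $T=\Theta(d^{3/4})$ and

$$\frac{\lambda T^2}{2\theta^2}+\frac{(1+\lambda)d}2=d.\tag{22}$$

Extend $\varphi(u)=\cos(\theta(2u-1))$ from $[0,1]$ with period 1, and put $s_k=\varphi(k/T)\in[0.6,1]$. Below we choose $\sigma^k\in\{\pm1\}^d$ with $\sigma^{k+2T}=-\sigma^k$, and set

$$c^k=s_k\sigma^k,\qquad\omega^{k+1}=\omega^k-c^k\qquad(k\in\mathbb Z).$$

This trajectory is $4T$-periodic. We will construct $4T$-periodic vectors $p^k$ with $\mathcal C(p^k)=c^k$ and small defects

$$\xi^k:=p^k-p^{k-1}+c^{k-1}-\lambda\omega^k .$$

*The first two coordinates.* Put $\sigma_1^k=1$ for $0\le k<2T$, and $\omega_1^0=\sum_{j=0}^{T-1}s_j$. On $[0,2]$, define

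$$x(u)=\int_u^1\varphi,\qquad P(u)=\int_0^ux .$$

Since $x(2-u)=-x(u)$, the function $P$ is positive on $(0,2)$ and vanishes at both ends. Extend $x$ and $P$ so that a shift by 2 changes their signs. Set

$$p_1^k=\lambda T^2P\big((k+\tfrac12)/T\big).$$

This number has sign $\sigma_1^k$. Moreover, $\omega_1^k=Tx(k/T)+O(1)$ and $p_1^k-p_1^{k-1}=\lambda Tx(k/T)+O(\lambda)$. Hence $\xi_1^k=c_1^{k-1}+O(\lambda)$. Let the second coordinate be the first one shifted by $T$ steps.

On $[0,1]$, the function $Q(u)=P(u)+P(u+1)$ satisfies $Q''=-2\varphi$ and

$$Q(0)=Q(1)=P(1)=\frac{\sin\theta}{2\theta}=\frac{\cos\theta}{2\theta^2}.$$

Thus $Q=\varphi/(2\theta^2)$, and for every $k$,

$$|p_1^k|+|p_2^k|=\frac{\lambda T^2}{2\theta^2}s_k+O(d/T).\tag{23}$$

*The other coordinates.* Divide them into four groups $j=0,1,2,3$ whose sizes differ by at most one. For group $j$, call $\{4b+j,\dots,4b+j+3\}$ its $b$-th block of times.

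Assign sign vectors $z_0,\dots,z_{T/2-1}$ to its first $T/2$ blocks, with pairwise correlations at most $1/2$ in absolute value. Random vectors have this property for large $d$, by Hoeffding's inequality and a union bound. Extend by $z_{b+T/2}=-z_b$. In a block with vector $z$, use Table 2.

**Table 2** One block of an oscillating group.

| Phase | 0 | 1 | 2 | 3 |
|---|---|---|---|---|
| $\sigma^k$ | $z$ | $-z$ | $-z$ | $z$ |
| $p^k/s_k$, before correction | $z/T$ | $-(1+\lambda)z$ | $-\lambda z$ | $z$ |
| $\omega^k/s_k$, approximately | $0$ | $-z$ | $0$ | $z$ |

Place group $j$ at zero at time $j$. Over a block starting at time $k$, each of its coordinates moves by $\pm(s_k-s_{k+1}-s_{k+2}+s_{k+3})$. This is $O(1/T^2)$, except for $O(1)$ blocks per period, where it is $O(1/T)$. The last row of Table 2 is therefore accurate to $O(1/T)$ in each coordinate.

At any time, the four groups occupy the four phases. Their total contribution to $\|p^k\|_1$ is $(1+\lambda)ds_k/2+O(d/T)$. By (22) and (23), $\|p^k\|_1=ds_k+O(d/T)$. Correct the magnitudes in the phase-3 group by $O(1/T)$ each, so that $\|p^k\|_1=ds_k$ exactly. No sign changes, so $\mathcal C(p^k)=c^k$.

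By Table 2, the defects in phases 0, 1, 2 and 3 equal $s_kz$ times

$$0-1+1-0,\quad-(1+\lambda)-0+1+\lambda,\quad-\lambda+(1+\lambda)-1-0,\quad1+\lambda-1-\lambda,$$

respectively, up to $O(1/T)$ per coordinate. All four numbers vanish. Hence, for large $d$,

$$\|\xi^k\|\le\sqrt2+O(\lambda+\sqrt d/T)\le2 .$$

*Separation.* Let $l\not\equiv k\pmod{4T}$, and consider the group in phase 1 at time $k$. Its tabulated position has norm $(1+o(1))s_k\sqrt d/2$. Unless $l\equiv k+2T+2$, its tabulated position at time $l$ is zero or has correlation at most $1/2$ with that at time $k$. In the exceptional case, use instead the group in phase 3 at time $k$, whose block index at time $l$ has advanced by $T/2+1$ modulo $T$.

In both cases, $\|\omega^k-\omega^l\|\ge(0.6\sqrt3/4-o(1))\sqrt d>\sqrt d/5$. Likewise, $\|\omega^k\|>\sqrt d/5$.

*The function.* Define

$$F(\omega)=\frac\lambda2\|\omega\|^2+\sum_{k=0}^{4T-1}B_{\xi^k}(\omega-\omega^k),\qquad f=F/\gamma .$$

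The added terms have disjoint supports that avoid the origin. Thus $(\lambda/2)I\preceq\nabla^2F\preceq(3\lambda/2)I$, and the minimizer is zero. If $C_1\ge6C_\chi$, then $f$ is $L$-smooth.

With $e^k=p^{k-1}-c^{k-1}$, we have $e^k+\nabla F(\omega^k)=p^k$. The trajectory therefore satisfies (3). ∎

### Proof of Theorem 4

It suffices to take $M=3$ and replicate the workers. Let $z_1=(6,-2,-2,0,\dots,0)$, and obtain $z_2,z_3$ by cyclically permuting its first three entries. Put

$$f_m(\omega)=\frac\kappa2\big(\|\omega\|^2+\langle z_m,\omega\rangle^2\big),\qquad\kappa=\Lambda/45 .$$

Since $\|z_m\|^2=44$, these functions are $\Lambda$-smooth, and $H\le88\kappa f\le2\Lambda f$. For large $C_1$, the number $\nu=\gamma\kappa$ lies in $[10^4/d,1]$.

Start from $\omega^0=(1,1,1,0,\dots,0)$ with zero residuals. By symmetry,

$$\omega^k=(a_k,a_k,a_k,b_k,\dots,b_k),\qquad p_1^k=(P_k,-Q_k,-Q_k,\pi_k,\dots,\pi_k),$$

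where $p_1^k$ is the vector of worker 1, and the other two are cyclic permutations of it. All workers have the same scale $s_k=\|p_1^k\|_1/d$ and the same residual $r_k$ in each of the last $d-3$ coordinates. Set $v_k=b_k-r_k$, $A_k=\sum_{j\le k}a_j$ and $B=d/100$.

We prove by induction that

- $|r_k|,|v_k|\le\nu a_k/5$ and $A_k\le Ba_k$;
- $P_j,Q_j>0$ and $s_j\le\nu a_j$ for every $j<k$.

These statements hold at $k=0$. Assume them at $k$. The first three entries of $\gamma\nabla f_1(\omega^j)$ are $\nu a_j(13,-3,-3)$, so

$$P_k=13\nu A_k-\sum_{j<k}s_j,\qquad Q_k=3\nu A_k-\sum_{j<k}s_j .$$

Both are positive, and $Z_k:=P_k+2Q_k$ lies in $[16\nu A_k,19\nu A_k]$. Also $|\pi_k|=|r_k+\nu b_k|\le3\nu a_k/5$. Hence $s_k\le Z_k/d+|\pi_k|\le\nu a_k$.

Each of the first three coordinates receives one positive and two negative signs. Therefore

$$a_{k+1}=a_k+s_k/3\ge a_k+5\nu A_k/d.\tag{24}$$

From $ds_k=Z_k+(d-3)|\pi_k|$ and $Z_k\ge3s_k$, we get

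$$|r_{k+1}|=\frac{Z_k-3s_k}{d-3}\le\frac{\nu a_k}5 .$$

The same bound holds for $|v_{k+1}|$, since $v_{k+1}=(1-\nu)v_k-\nu r_k$.

If $A_k\le(B-1)a_k$, then $A_{k+1}\le Ba_{k+1}$. Otherwise, (24) and $5\nu(B-1)^2\ge d$ give $a_{k+1}\ge Ba_k/(B-1)$, and again $A_{k+1}\le Ba_{k+1}$. This completes the induction. By (24), $a_k\ge(1+5\nu/d)^k$. ∎

### Proof of Corollary 1

Theorem 2 gives the upper bound. For the lower bound, put $\gamma_1=C_1/\max\{L\sqrt d,\Lambda d\}$, and take $C_2$ large.

With identical losses $\kappa\|\omega\|^2/2$, zero residuals and $\omega^0=(1,\dots,1)$, compression is exact and $V_k=(1-\gamma\kappa)^{2k}V_0$. Taking $\kappa=L$ excludes $\gamma>2/L$. If $\gamma\le\gamma_1$, then $\gamma\mu\le1/2$, and taking $\kappa=\mu$ forces $\Omega(\log(1/\epsilon)/(\gamma_1\mu))$ iterations.

It remains to exclude $\gamma_1<\gamma\le2/L$. If $\Lambda\ge L/\sqrt d$, use Theorem 4. Its instance is $\mu$-strongly convex because $\Lambda\ge C_2\mu/2$, and $V_k\ge V_0$ for all $k$. All instances used so far start from zero residuals.

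If $\Lambda<L/\sqrt d$, use Theorem 3. Its strong convexity constant is at least $\lambda/(2\gamma)\ge C_\chi L/(2\sqrt d)\ge\mu$. Along its orbit, $F(\omega^k)=\Theta(\lambda T^2)=\Theta(d)$ and $N(e^k)^2\le4d$. Thus $V_k/V_0$ stays above a positive absolute constant. ∎
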